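# Whitening by windowing without densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The whitening by windowing principle asserts that a statistic computed from a small window of the state space behaves as if the sample were independent. Its proofs under weak dependence assume bounded joint densities. These do not exist in the standard nonmixing examples, Markov chains with discrete innovations. We prove the principle with no marginal or joint density. At almost every point, all additive Lipschitz window statistics are whitened, uniformly in the sample size, if and only if the regressor has no exact ties there.

Under causal weak dependence the coefficients need only decay like $k^{-a}$ with $a>\max(1,1/2+1/s)$, where $s$ is the local dimension of the marginal law. For dependence of Gaussian or associated type the condition is $a>2/s$. Neither exponent can be lowered. Asymptotic normality of kernel regression and validity of the local bootstrap follow under minimal conditions on the bandwidth.

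*Key words and phrases.* Bernoulli shift, central limit theorem, discrete innovations, local bootstrap, local dimension, nonparametric regression, weak dependence.

## 1. Introduction

A kernel estimator at a point $x$ uses only the observations near $x$. In a time series these tend to be far apart in time, so one expects the limit theory of independent data. Robinson [19] proved this for mixing sequences. Ango Nze, Bühlmann and Doukhan [1] extended it to the weakly dependent sequences of Doukhan and Louhichi [9]. Their motivation was that mixing fails for Bernoulli shifts, Markov chains and bootstrap processes with discrete innovations. They expected the principle to hold for many windowing methods, but noted that the proofs had to be given case by case.

The theorems of [1] assume that the pairs $(X_0,X_k)$ have uniformly bounded densities. For a Markov chain with discrete innovations, $(X_0,X_1)$ lives on countably many graphs and has no density. The marginal law is often singular too. Moreover, the assumption cannot just be deleted: for the simplest such chain, whitening fails on a dense set of points (Remark 1).

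We show that the principle is true *almost everywhere*, and determine how fast the dependence must decay. One theorem covers all additive Lipschitz window statistics and all bandwidths. The marginal law enters only through its local dimension, and above the critical decay rate the only obstruction is an exact repetition $X_k=X_0$. For a scalar regressor with a density, the exponents $3$ and $4$ of [1], Proposition 3, become $3/2$ and $2$. In dimension at least two, the causal condition needs only $a>1$. Below the critical exponents we construct counterexamples, including one in which the usual confidence interval has limiting coverage zero at every point.

The proof treats all windows of a given size together. A single covariance inequality, applied to a randomly signed sum over windows, controls the total dependence in all of them. To reach the critical causal exponent we also need a tail bound for the number of close returns in a stretch of time (Lemma 4). This is the main new estimate.

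Section 2 states the dependence conditions and Section 3 gives examples. Section 4 defines the statistics. The results, and their relation to earlier work, are in Section 5. Section 6 contains the proofs.

## 2. Weak dependence and local dimension

Throughout, $Z_t=(X_t,Y_t)\in\mathbb R^d\times\mathbb R$ is strictly stationary, $\mu$ is the law of $X_0$, and $Y_0$ has finite moments of all orders. Write $\mathcal F_t=\sigma(Z_i:i\le t)$. Lipschitz constants of functions of several observations refer to the distance $\sum_i|z_i-z_i'|$.

**DEFINITION 1.** Condition $(\mathrm W_j)$ holds with exponent $a>0$ if, for all $k,u\ge1$ and all bounded Lipschitz $F,g$,

$$
\big|\operatorname{Cov}\big(F(Z_{-u+1},\dots,Z_0),g(Z_k)\big)\big|\le Ck^{-a}\,\Psi_j(F)\,(\|g\|_\infty+\operatorname{Lip}g),\tag{2.1}
$$

where $\Psi_1(F)=\|F\|_\infty$, $\Psi_2(F)=\operatorname{Lip}F$ and $\Psi_3=\Psi_1+\Psi_2$.

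The conditions in [1] involve functions $F$ of past observations and $G$ of $v$ future observations, both bounded by one. We take the observation times to be distinct. At lag $k$, the covariance is bounded by $v\operatorname{Lip}(G)\theta_k$ under $\psi_1'$-weak dependence, and by $v\operatorname{Lip}(F)\operatorname{Lip}(G)\theta_k$ under $\psi_2'$-weak dependence. If $\theta_k=O(k^{-a})$, the case $v=1$ already gives $(\mathrm W_1)$ and $(\mathrm W_2)$, respectively.

Let $B(x,h)$ be the closed ball. Define the lower local dimension and the tie function by

$$
s(x)=\liminf_{h\to0}\frac{\log\mu(B(x,h))}{\log h},\qquad 
\chi(x)=\sum_{k\ge1}\mathbb P(X_k=X_0\mid X_0=x).
$$

If $\mu$ has a density, then $s(x)=d$ for $\mu$-almost every $x$. The critical exponents are

$$
a_1(s)=\max\Big(1,\frac12+\frac1s\Big),\qquad a_2(s)=\frac2s,\qquad a_3(s)=\max\Big(1+\frac1s,\frac2s\Big),
$$

with $a_j(0)=\infty$.

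## 3. Examples

**3.1. Bernoulli shifts.** Let $Z_t=H(\xi_{t-i}:i\in\mathbb Z)$ with i.i.d. innovations of arbitrary law. Suppose that $\mathbb E|Z_t-Z_t^{(k)}|\le\rho_k$, where $Z_t^{(k)}$ depends only on the $\xi_{t-i}$ with $|i|<k$. For a causal shift, $\rho_k=O(k^{-a})$ gives $(\mathrm W_1)$.

For a two-sided shift, put $l=\lceil k/2\rceil$. In (2.1) replace $Z_k$ by $Z_k^{(l)}$ and each $Z_{-i}$ by $Z_{-i}^{(l+i)}$. The two arguments of the covariance become independent, so $\rho_k=O(k^{-a-1})$ gives $(\mathrm W_3)$.

**3.2. Gaussian and associated sequences.** These satisfy $(\mathrm W_2)$ when $\sum_{i\ge k}\|\operatorname{Cov}(Z_0,Z_i)\|=O(k^{-a})$; see [9] and [1], Section 3.4.

**3.3. Markov chains with discrete innovations.** Here all our hypotheses can be checked with no regularity of the innovation law.

**PROPOSITION 1.** *Let $X_t=H_t(X_{t-1})$ be stationary, where the $H_t$ are i.i.d. random maps of a compact set $\mathcal S\subset\mathbb R^d$ into itself. Suppose that, for some norm and some $0<c_0\le c_1<1$,*

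$$c_0\|x-x'\|\le\|H_t(x)-H_t(x')\|\le c_1\|x-x'\|,$$

*and that $\mu$ is not a point mass. Let $Y_t$ be a Lipschitz function of $(X_{t-l},\dots,X_{t+l})$. Then $(\mathrm W_1)$ holds with every exponent, $\inf_xs(x)>0$, and $\chi=0$ almost everywhere.*

PROOF. The variables $Z_t$, $t\le0$, are functions of $(H_t)_{t\le l}$, while $Z_k$ is within $Cc_1^k$ of a function of $(H_t)_{t>l}$. This gives $(\mathrm W_1)$.

For the dimension we adapt an argument of Feng and Lau [10]. Let $\omega(\delta)$ be the supremum of $\mu(A)$ over sets of diameter at most $\delta$. Choose $\delta_0>0$ with $\omega(3\delta_0)<1$, and $k$ with $c_1^k\operatorname{diam}\mathcal S\le\delta_0$. Put $H=H_k\circ\dots\circ H_1$.

If $\operatorname{diam}A\le\delta\le\delta_0$ and $H(\mathcal S)$ meets $A$, then $X_k$ is within $\delta_0$ of $A$. This has probability at most $\omega(3\delta_0)$. Since $\mu(A)=\mathbb E\mu(H^{-1}A)$, we get $\omega(\delta)\le\omega(3\delta_0)\,\omega(c_0^{-k}\delta)$. Iteration gives $\omega(\delta)\le C\delta^s$ for some $s>0$.

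Finally, $X_i=X_0$ forces $X_0$ to be the fixed point of $H_i\circ\dots\circ H_1$. That point is independent of $X_0$, and $\mu$ has no atoms. □

The proposition covers $X_t=\varphi(X_{t-1})+\xi_t$ with $c_0\le|\varphi'|\le c_1$ and any bounded nondegenerate innovations. It also covers the state vector of a stable autoregression with such innovations and nonzero last coefficient. One instance is the AR-sieve bootstrap process generated from a fixed sample.

## 4. Window statistics

**4.1. A measure of whitening.** Let $K$ be a Lipschitz, radial, radially nonincreasing kernel with $K(0)=1$ that vanishes outside the unit ball. For $0<h\le1$ and $x$ in the support of $\mu$, put

$$
K_{x,h}=K\Big(\frac{\cdot-x}{h}\Big),\qquad K_t=K_{x,h}(X_t),\qquad m=m(x,h)=\int K_{x,h}^2\,d\mu .
$$

Fix any $p\ge4$ and let $w(y)=(1+|y|)^p$. Let $\mathcal G=\mathcal G(x,h)$ be the class of real functions of $z=(x',y)$ such that

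$$
|g(x',y)|\le K_{x,h}(x')w(y),\qquad |g(z_1)-g(z_2)|\le h^{-1}\max\big(w(y_1),w(y_2)\big)|z_1-z_2|.
$$

Up to constant factors, $\mathcal G$ contains the summands of kernel and local polynomial estimators, and of local estimating equations with Lipschitz scores.

Let $\tilde Z_t$ be i.i.d. copies of $Z_0$. For $g_1,\dots,g_n\in\mathcal G$ set

$$
S=\frac1{\sqrt{nm}}\sum_{t=1}^ng_t(Z_t),\qquad \tilde S=\frac1{\sqrt{nm}}\sum_{t=1}^ng_t(\tilde Z_t),
$$

and define

$$
\Delta(x,h)=\sup_{n\ge1}\ \sup_{g_1,\dots,g_n\in\mathcal G}\ \sup_{\lambda\ne0}\ \lambda^{-2}\big|\mathbb Ee^{i\lambda S}-\mathbb Ee^{i\lambda\tilde S}\big|.\tag{4.1}
$$

**DEFINITION 2.** *Whitening holds at $x$* if $\Delta(x,h)\to0$ as $h\to0$.

Suppose that whitening holds, and take any sample sizes and any bandwidths tending to zero. By the Cramér–Wold device, a vector of statistics $S$, with arbitrary centering, converges in law exactly when its independent version does, and the limits agree. Variances agree too. Indeed $\mathbb ES=\mathbb E\tilde S$, so letting $\lambda\to0$ gives

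$$
|\operatorname{Var}S-\operatorname{Var}\tilde S|\le2\Delta(x,h).\tag{4.2}
$$

Take $n=k+1$, $g_1=g_n=K_{x,h}/\operatorname{Lip}K$, and the other $g_t$ equal to zero. Since $(\mathbb EK_0)^2\le m\,\mu(B(x,h))$, we obtain

$$
(k+1)(\operatorname{Lip}K)^2\,\Delta(x,h)\ge m^{-1}\mathbb E(K_0K_k)-\mu(B(x,h)).\tag{4.3}
$$

**4.2. Point and interval estimation.** Let $r(x)=\mathbb E(Y_0\mid X_0=x)$ and $\sigma^2(x)=\operatorname{Var}(Y_0\mid X_0=x)$. With sums over $1\le t\le n$, define

$$
\hat r(x)=\frac{\sum K_tY_t}{\sum K_t},\qquad 
\widehat{\mathrm{se}}^2(x)=\frac{\sum K_t^2(Y_t-\hat r(x))^2}{(\sum K_t)^2},\qquad 
r_h(x)=\frac{\mathbb E(K_0Y_0)}{\mathbb EK_0}.
$$

The bias $r_h(x)-r(x)$ depends only on the law of $Z_0$, so it is the same as for independent data.

The local bootstrap [15] keeps the regressors and draws $Y_1^*,\dots,Y_n^*$ independently. It takes $Y_t^*=Y_i$ with probability proportional to $K((X_i-X_t)/b)$, where $b$ is a pilot bandwidth. The resulting estimator is $\hat r^*(x)$.

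## 5. Asymptotic properties

**5.1. The whitening theorem.**

**THEOREM 1.** *Assume $(\mathrm W_j)$ with exponent $a$, where $j\in\{1,2,3\}$. For $\mu$-almost every $x$ such that $a>a_j(s(x))$, whitening holds at $x$ if and only if $\chi(x)=0$.*

In particular, whitening holds almost everywhere for every chain in Proposition 1.

REMARK 1. The exceptional null set is unavoidable. Let $X_t=(X_{t-1}+\xi_t)/2$ with fair innovations in $\{0,1\}$, so that $\mu$ is uniform on $[0,1]$. If $x=i/(2^k-1)\in[0,1]$, then $X_k-x=2^{-k}(X_0-x)$ on an event of probability $2^{-k}$ independent of $X_0$. Thus $\mathbb E(K_0K_k)\ge2^{-k}m$, and whitening fails at $x$ by (4.3).

**5.2. Regression and the local bootstrap.**

**THEOREM 2.** *Assume $(\mathrm W_j)$ with exponent $a$. For $\mu$-almost every $x$ with $a>a_j(s(x))$, $\chi(x)=0$ and $\sigma(x)>0$, the following hold for every sequence $h=h_n\to0$ such that $n\,m(x,h)\to\infty$.*

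(i) *We have*

$$
\frac{\hat r(x)-r_h(x)}{\widehat{\mathrm{se}}(x)}\xrightarrow{\mathcal D}\mathcal N(0,1),\qquad 
\frac{n(\mathbb EK_0)^2}{m}\,\widehat{\mathrm{se}}^2(x)\xrightarrow{P}\sigma^2(x).
$$

(ii) *If $b\to0$ and $h\le b^{1+\eta}$ for some $\eta>0$, then*

$$
\sup_v\big|\mathbb P^*\big(\hat r^*(x)-\mathbb E^*\hat r^*(x)\le v\big)-\mathbb P\big(\hat r(x)-r_h(x)\le v\big)\big|\xrightarrow{P}0 .
$$

When $\mu$ has a density, the bandwidth conditions reduce to $h\to0$ and $nh^d\to\infty$. No continuity of $r$ or $\sigma$ is required, and neither confidence procedure uses the dimension.

**5.3. Optimality of the exponents.**

**THEOREM 3.** *Let $0<s\le d$. There is a law $\mu$, uniform on a cube when $s=d$, with $\mu(B(x,h))\asymp h^s$ on its support, for which the following stationary sequences exist. In both, the $X_t$ are i.i.d. with law $\mu$, $Y_t\in\{-1,1\}$ and $r=0$.*

(i) *A sequence that is $\psi_1'$-weakly dependent with $\theta_k=O(k^{-a})$ for every $a<1/2+1/s$, and $\psi_2'$-weakly dependent with $\theta_k=O(k^{-a})$ for every $a<2/s$, and for which*

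$$|\hat r(x)-r(x)|/\widehat{\mathrm{se}}(x)\xrightarrow{P}\infty$$

*at every point of the support, whenever $h\to0$ and $nh^s/|\log h|^6\to\infty$.*

(ii) *A sequence that is $\psi_1'$-weakly dependent with $\theta_k=O(1/k)$, and for which $\Delta(x,h)=\infty$ at every point of the support and for every $h$.*

Thus $a_1(s)$ and $a_2(s)$ are the exact critical exponents for every $s$, even within the smaller classes of [1]. So is $a_3(s)$ for $s\le1$, where it equals $a_2(s)$. We do not claim that $a_3(s)$ is sharp for $s>1$. Apart from (ii), we leave the case $a=a_j(s)$ open.

**5.4. Comparison with other frameworks.** Central limit theorems for kernel estimators under weak dependence were proved in [1], by Coulon-Prieur and Doukhan [7], and by Bardet, Doukhan, Lang and Ragache [2]. They apply at a prescribed point, which ours cannot do in view of Remark 1. They require bounded joint densities, and the causal results of [1, 2] require $a>3$.

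Schafgans and Zinde-Walsh [20], following Masry [12], allow singular regressors. They assume strong mixing and $\sup_k\mathbb P(X_0\in B,X_k\in B)\le C\mu(B)^2$ for small windows $B$. For kernels that vanish at the boundary they also need a doubling condition. Theorem 2 uses none of these assumptions.

For dynamical systems, Prieur [17] treats density estimation for interval maps, and [11] gives central limit theorems for shrinking targets. Poisson laws for balls with typical centers are proved in [5, 16] for systems with a tower structure. The idea of discarding centers with too many short returns goes back to Collet [6]. Devroye [8] used differentiation of measures to remove density assumptions in regression with independent data. The effect of ties on the variance is known for Metropolis–Hastings chains [21].

Two further tools are borrowed. The telescoping of characteristic functions in Lemma 1 is classical [2, 14]. Random signs were used by Rio ([18], Chapter 1) to bound integrated variances under strong mixing.

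The role of the dimension is specific to dependence beyond mixing, as the following complement shows.

**PROPOSITION 2.** *Let $\alpha_k$ be the strong mixing coefficients of $(Z_t)$, and let $q_w$ be the upper quantile function of $w(Y_0)$. Suppose that $\sum_k\int_0^{\alpha_k}q_w^2(u)\,du<\infty$. Let $K$ be the indicator of the unit ball, and drop the Lipschitz requirement from $\mathcal G$. Then, at $\mu$-almost every $x$ that is not an atom, whitening holds if and only if $\chi(x)=0$.*

## 6. Proofs

Constants $C$ and $c>0$ may change from line to line. Covariances of complex variables are bilinear, and (2.1) extends to them with a larger constant.

The letter $\delta$ denotes a number in $\{1,1/2,1/4,\dots\}$, and $R$ a number in $\{1,2,4,\dots\}$. Cubes $Q$ are half-open and dyadic, with concentric enlargements $3Q$ and $5Q$. Let $\delta(h)$ satisfy $\delta(h)/2<h\le\delta(h)$, and let $Q(x,h)$ be the cube of side $\delta(h)$ that contains $x$.

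### 6.1. Two general lemmas

Given $\tau\ne0$ and real functions $g_0,g_1,\dots$, only finitely many of them nonzero, put

$$
f=\frac{e^{i\tau g_0}-1}{\tau},\qquad P_l=\frac1\tau\exp\Big(i\tau\sum_{k\ge l}g_k(Z_{-k})\Big),\qquad 
\gamma(l,l')=\operatorname{Cov}\big(P_l-P_{l'},f(Z_0)\big)
$$

for $1\le l\le l'\le\infty$. Then $\gamma$ is additive over adjacent intervals, and

$$
|f|\le|g_0|,\qquad\operatorname{Lip}f\le\operatorname{Lip}g_0,\qquad|P_l-P_{l'}|\le\sum_{l\le k<l'}|g_k(Z_{-k})|.\tag{6.1}
$$

**LEMMA 1.** *Replace $\mathcal G$ in (4.1) by any class $\mathcal H$ containing $0$. The resulting quantity is at most $m^{-1}\sup|\gamma(1,\infty)|$, where the supremum is over $\tau$ and over $g_k\in\mathcal H$.*

PROOF. Put $\tau=\lambda/\sqrt{nm}$ and $\Pi_t=\exp(i\tau\sum_{l\le t}g_l(Z_l))$. By induction on $n$,

$$
\big|\mathbb Ee^{i\lambda S}-\mathbb Ee^{i\lambda\tilde S}\big|\le\sum_{t=1}^n\big|\operatorname{Cov}(\Pi_{t-1},e^{i\tau g_t(Z_t)})\big|.
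$$

By stationarity each term has the form $\tau^2|\gamma(1,\infty)|$. □

The next lemma replaces all regularity assumptions on $\mu$. Part (ii) is a variant of the weak doubling property in [3].

**LEMMA 2.** (i) *If $\Phi\in L^1(\mu)$, then for $\mu$-almost every $x$ the $\mu$-average of $\Phi$ with weight $K_{x,h}$, $K_{x,h}^2$ or $\mathbb 1_{B(x,h)}$ tends to $\Phi(x)$ as $h\to0$.*

(ii) *Suppose that $\beta_Q\ge0$ and $\sum_{Q\text{ of side }\delta}\beta_Q\le C$ for all $\delta$. Then, for $\mu$-almost every $x$ and all $\varepsilon>0$, $\beta_{Q(x,h)}=o(h^{-\varepsilon}m(x,h))$.*

PROOF. Each weight is a mixture of indicators of balls centered at $x$, of radii at most $h$. So (i) follows from the differentiation theorem for Radon measures ([13], Chapter 2).

For (ii), fix $l$ so large that $K_{x,h}\ge1/2$ on the cube $Q'\ni x$ of side $2^{-l}\delta(h)$. Then $m\ge\mu(Q')/4$. As $Q$ ranges over the cubes of side $\delta$, its subcubes $Q'$ of side $2^{-l}\delta$ with $\mu(Q')<\delta^{\varepsilon/2}\beta_Q$ have total mass at most $C\delta^{\varepsilon/2}$. Apply the Borel–Cantelli lemma for each rational $\varepsilon$. □

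### 6.2. Clusters of close returns

In Sections 6.2–6.4, fix $s>0$ with $a>a_j(s)$, an integer $A$, and the compact set

$$
E=\{x:|x|\le A,\ \mu(B(x,\rho))\le A\rho^s\text{ for all }\rho>0\}.
$$

Countably many such sets cover $\{x:a>a_j(s(x))\}$. It therefore suffices to prove Theorem 1 on $E$.

Let $\mathcal E_\delta$ be the family of cubes of side $\delta$ that meet $E$. Let $\mathcal N_\delta$ be the family of cubes of side $\delta$ contained in $5Q$ for some $Q\in\mathcal E_\delta$. Both families are finite. The parent of a cube in $\mathcal N_\delta$ is in $\mathcal N_{2\delta}$, and

$$
\mu(5Q)\le C\delta^s\qquad(Q\in\mathcal N_\delta).\tag{6.2}
$$

For $Q$ of side $\delta$, call a function of $(x',y)$ *adapted to $Q$* if it is bounded by $1$, has Lipschitz constant at most $1/\delta$, and vanishes for $x'\notin5Q$. An example is $\phi_Q(x')=(1-\operatorname{dist}(x',3Q)/\delta)_+$.

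**LEMMA 3.** *Assume $(\mathrm W_1)$. For finitely many cubes $Q$ of side $\delta$, let $f_Q$ be complex and adapted to $Q$. Put $e_Q=\mathbb E(f_Q(Z_t)\mid\mathcal F_{t-k})-\mathbb Ef_Q(Z_t)$. Then*

$$\mathbb E\Big(\sum_Q|e_Q|^2\Big)^{1/2}\le Ck^{-a}/\delta.$$

PROOF. For any signs $\zeta_Q$, the function $\sum\zeta_Qf_Q$ is bounded by $5^d$ and has Lipschitz constant at most $2\cdot5^d/\delta$. By approximation in $L^1$, $(\mathrm W_1)$ extends to all bounded measurable functions of the past. Hence $\mathbb E|\sum\zeta_Qe_Q|\le Ck^{-a}/\delta$. Average over independent fair signs and use Khintchine's inequality. □

For an interval $I$ of $R$ integers, let $N_Q(I)=\#\{t\in I:X_t\in Q\}$, and put

$$
\Lambda(R,\delta,\nu)=R^{-1}\sum_{Q\in\mathcal N_\delta}\mathbb E\big[N_Q(I);\,N_Q(I)\ge\nu\big].
$$

This is the expected fraction of observations that lie in clusters of size at least $\nu$. It is at most $1$, is nondecreasing in $\delta$, and vanishes for $\nu>R$.

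**LEMMA 4.** *Assume $(\mathrm W_1)$ with $a\ge1/2+1/s$. For every $\varepsilon>0$ there is $C$ such that*

$$
\Lambda(R_*,\delta_*,\nu_*)\le CR_*^{\varepsilon(1+1/s)}\nu_*^{-a}\qquad\text{whenever }\ \nu_*\ge R_*^\varepsilon\max(1,R_*\delta_*^s).
$$

PROOF. Choose integers $q\ge2$ and $J$ with $\varepsilon(q-1)\ge a$ and $(2q+a)/J\le\varepsilon$. Let $L$ be the smallest power of two with $L^J\ge R_*$. We may assume that $\nu_*\le R_*$, and that $R_*$ is so large that $L\ge3q$ and $R_*^\varepsilon\ge(3q)^{J+1}$.

For $\nu\le R$, let $\delta(R,\nu)$ be the largest $\delta$ with $R\delta^s\le\nu R_*^{-\varepsilon}$. Write $\Lambda(R,\nu)=\Lambda(R,\delta(R,\nu),\nu)$, and set $\Lambda(R,\nu)=0$ for $\nu>R$. We claim that, for $3q\le\nu\le R\le R_*$ and $R'=\max(R/L,1)$,

$$
\Lambda(R,\nu)\le3q\,\Lambda\big(R',\nu/(3q)\big)+CR_*^{\varepsilon(1+1/s)}\nu^{-a}.\tag{6.3}
$$

Starting from $(R_*,\nu_*)$, the first term vanishes after at most $J$ iterations. Since $\delta_*\le\delta(R_*,\nu_*)$, this will prove the lemma.

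Put $\delta=\delta(R,\nu)$, and cut $I$ into at most $L$ blocks of length $R'$. Consider a cube with $N=N_Q(I)\ge\nu$.

*Case 1: some block contains at least $N/(3q)$ visits.* Charge the $N$ visits to that block. The total contribution to $\Lambda(R,\nu)$ is at most $3q\Lambda(R',\delta,\nu/(3q))$. Since $R'\le R/(3q)$, monotonicity in $\delta$ bounds this by the first term of (6.3).

*Case 2: every block contains fewer than $N/(3q)$ visits.* Choose $v\in\{2^l\nu/(3q):l\ge0\}$ with $v\le N/(3q)<2v$. Going from left to right, collect blocks until they contain at least $N/(3q)$ visits, skip one block, and repeat. Each round uses fewer than $N/q$ visits. We thus obtain $q$ successive intervals $I_1,\dots,I_q$, made of blocks and separated by at least one block, each with at least $v$ visits.

There are at most $L^{2q}$ such systems of intervals. Fix one, and put

$$
A_{Q,i}=\{N_Q(I_1)\ge v,\dots,N_Q(I_i)\ge v\},\qquad p_i=\sum_{Q\in\mathcal N_\delta}\mathbb P(A_{Q,i}).
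$$

For given $i$, at most $R/v$ of the events $A_{Q,i}$ occur together. In particular $p_1\le R/v$. Condition on the past up to the end of $I_i$, and use (6.2), the Cauchy–Schwarz inequality in $Q$, and Lemma 3. This gives

$$
p_{i+1}\le\frac1v\sum_{t\in I_{i+1}}\sum_Q\mathbb E\big[\mathbb 1_{A_{Q,i}}\phi_Q(X_t)\big]
\le\frac{CR}{v}\Big\{\delta^sp_i+\Big(\frac Rv\Big)^{1/2}\frac{(L/R)^a}{\delta}\Big\}.
$$

Since $R\delta^s/v\le(\nu/v)R_*^{-\varepsilon}$ and $\nu/v\le3q$, iteration yields

$$
p_q\le\frac{CR}v\Big\{\frac\nu vR_*^{-a}+\Big(\frac Rv\Big)^{1/2}\frac{(L/R)^a}\delta\Big\}.
$$

Now use $N<6qv$, and sum over $v$ and over the systems of intervals. Case 2 contributes at most

$$
CL^{2q}\big\{R_*^{-a}+L^aR^{-a}(R/\nu)^{1/2}\delta^{-1}\big\}.
$$

Here $L^{2q+a}\le CR_*^\varepsilon$ and $\delta^{-1}\le2(RR_*^\varepsilon/\nu)^{1/s}$. Both $R_*^{-a}$ and $R^{-a}(R/\nu)^{1/2+1/s}$ are at most $\nu^{-a}$. This proves (6.3). □

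### 6.3. Long and short lags

Let $\Gamma_Q(R)$ be the supremum of $|\gamma(R,2R)|$ over $\tau$ and over real $g_0,g_1,\dots$ adapted to $Q$.

**LEMMA 5.** *There is $\kappa\in(0,1)$ such that*

$$
\sum_{Q\in\mathcal E_\delta}\Gamma_Q(R)\le CR^{-\kappa}\qquad\text{whenever }\ \delta^s\ge R^{-1-\kappa}.
$$

PROOF. Choose $\eta\in(0,1)$ with $(1+\eta)a_j(s)<a$. It suffices to bound the sum by a negative power of $R$ when $\delta^s\ge R^{-1-\eta}$.

For each cube choose its own $\tau$ and $g_0,g_1,\dots$. Denote the resulting $P_R-P_{2R}$ and $f$ by $D_Q$ and $f_Q$. Multiply $f_Q$ by a constant of modulus one so that $\operatorname{Cov}(D_Q,f_Q(Z_0))\ge0$, and let $\Sigma$ be the sum of these covariances. By (6.1), $f_Q$ is adapted to $Q$ and

$$
|D_Q|\le V_Q:=\#\{R\le k<2R:X_{-k}\in5Q\},\qquad\sum_QV_Q\le5^dR.
$$

In particular $\Sigma\le CR$, so we may assume that $R$ is large.

*Conditions $(\mathrm W_2)$ and $(\mathrm W_3)$.* The sum $\Sigma$ is the average, over independent fair signs, of $\operatorname{Cov}(\sum\zeta_QD_Q,\sum\zeta_Qf_Q(Z_0))$. Changing one observation from $z$ to $z'$ affects at most $2\cdot5^d$ of the $D_Q$, each by at most $2|z-z'|/\delta$. So $\sum\zeta_QD_Q$ has Lipschitz constant at most $C/\delta$ and supremum at most $CR$.

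Hence $\Sigma\le CR^{-a}\delta^{-2}$ under $(\mathrm W_2)$, and $\Sigma\le CR^{-a}(\delta^{-2}+R\delta^{-1})$ under $(\mathrm W_3)$. In both cases $\Sigma\le CR^{(1+\eta)a_j(s)-a}$.

*Condition $(\mathrm W_1)$.* With $e_Q$ as in Lemma 3 for $t=0$ and $k=R$, we have $\Sigma\le\sum_Q\mathbb E(V_Q|e_Q|)$. Put

$$\nu=R^\eta\max(1,R\delta^s)\le R^{1+2\eta}\delta^s.$$

Since $\sum_QV_Q^2\mathbb 1_{\{V_Q<\nu\}}\le CR\nu$, Lemma 3 gives

$$
\sum_Q\mathbb E\big[V_Q|e_Q|;V_Q<\nu\big]\le C(R\nu)^{1/2}\frac{R^{-a}}{\delta}\le CR^{1+\eta-a}\delta^{s/2-1}\le CR^{(1+\eta)a_1(s)-a}.
$$

For the other part, use $|e_Q|\le\mathbb P(X_0\in5Q\mid\mathcal F_{-R})+C\delta^s$ and $\delta^s\le\nu/R$. Let $W_Q$ count the visits to $5Q$ during $(-2R,2R]$. Averaging over the time shifts $0,\dots,R-1$ gives

$$
\mathbb E\big[V_Q|e_Q|;V_Q\ge\nu\big]\le\mathbb E\big[V_Q(\mathbb 1_{5Q}(X_0)+C\nu/R);V_Q\ge\nu\big]\le\frac CR\,\mathbb E\big[W_Q^2;W_Q\ge\nu\big].
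$$

One of the $5^d$ cubes that form $5Q$ receives at least $5^{-d}W_Q$ visits. The sum over $Q$ is therefore at most

$$
C\sum_{l\ge0}2^l\nu\,\Lambda(4R,\delta,2^l5^{-d}\nu).
$$

For any fixed $\varepsilon<\eta$ and large $R$, Lemma 4 applies to every term. As $a>1$, the sum is at most

$$CR^{\varepsilon(1+1/s)}\nu^{1-a}\le CR^{\varepsilon(1+1/s)-\eta(a-1)}.$$

The exponent is negative for small $\varepsilon$. □

Let $\delta_R$ be the smallest $\delta$ with $\delta^s\ge R^{-1-\kappa}$. Let $A_k(\rho)$ be the event that $X_0$ and $X_k$ lie in a common ball $B(x,\rho)$ with $x\in E$. For $\rho\in\{1,1/2,1/3,\dots\}$ define

$$
\Phi_\rho(x)=\mathbb E\Big[\sum_R\ \sum_{R\le|k|<2R}w(Y_0)w(Y_k)\mathbb 1_{A_k(\delta_R\wedge\rho)}\ \Big|\ X_0=x\Big].
$$

**LEMMA 6.** *Each $\Phi_\rho$ is in $L^1(\mu)$. As $\rho\to0$, $\Phi_\rho\to0$ almost everywhere on $\{\chi=0\}$.*

PROOF. Apply Lemma 5 with $\delta=\delta_R$, with $g_k=\phi_Q$ for $k<2R$, and let $\tau\to0$. Together with (6.2), this gives

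$$
\sum_{R\le k<2R}\mathbb P(A_k(\delta_R))\le\sum_{R\le k<2R}\ \sum_{Q\in\mathcal E_{\delta_R}}\mathbb E\big[\phi_Q(X_0)\phi_Q(X_k)\big]\le CR^{-\kappa}+CR\delta_R^s\le CR^{-\kappa}.
$$

Negative lags give the same sum. Split according to whether $w(Y_0)w(Y_k)\le R^{\kappa/2}$. Since all moments are finite, the term of index $R$ in $\Phi_1$ has integral $O(R^{-\kappa/2})$. Thus $\Phi_\rho\le\Phi_1\in L^1(\mu)$.

As $\rho\to0$, the events $A_k(\rho)$ decrease to a subset of $\{X_k=X_0\}$. By stationarity, $\mathbb P(X_k=X_0\mid X_0=\cdot)$ is the same for $k$ and $-k$. Conditional dominated convergence finishes the proof. □

### 6.4. Proof of Theorem 1

*Necessity.* We have $\mathbb E(K_0K_k)\ge\mathbb E[K_0^2;X_k=X_0]$. By Lemma 2(i), for almost every $x\in E$ the right side of (4.3) has lower limit at least $\mathbb P(X_k=X_0\mid X_0=x)$. So whitening fails almost everywhere on $E\cap\{\chi>0\}$.

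*Sufficiency.* Let $R_0=R_0(\delta)$ be the smallest $R$ with $\delta^s\ge R^{-1-\kappa}$, and put $\vartheta=s\kappa/(1+\kappa)$. Then $R_0\delta^s\le2\delta^\vartheta$. By Lemma 5, the numbers $\Gamma_Q=\sum_{R\ge R_0}\Gamma_Q(R)$ satisfy $\sum_{Q\in\mathcal E_\delta}\Gamma_Q\le C\delta^\vartheta$.

Apply Lemma 2(ii) with $\beta_Q=\delta^{-\vartheta}\Gamma_Q$ and with $\beta_Q=\delta^d$, both set to zero outside $\mathcal E_\delta$. For almost every $x\in E$ and all small $h$,

$$
\Gamma_{Q(x,h)}\le h^{\vartheta/2}m,\qquad m\ge h^{d+1}.\tag{6.4}
$$

Fix such an $x$ at which $\Phi_\rho(x)\to0$, and at which Lemma 2(i) holds for all the $\Phi_\rho$ and for $\mathbb E(w(Y_0)^2\mid X_0=\cdot)$. Almost every point of $E\cap\{\chi=0\}$ qualifies. Put $\delta=\delta(h)$ and $G_t=K_tw(Y_t)$, so that $\mathbb EG_0^2=O(m)$.

*Step 1: truncated statistics.* For $T\ge1$, let $[y]_T$ be the point of $\{w\le T\}$ nearest to $y$. Take $T=h^{-\vartheta/8}$, and for $g\in\mathcal G$ put $g'(x',y)=g(x',[y]_T)$. Then $g'\in\mathcal G$, and $g'/(2T)$ is adapted to $Q(x,h)$. Form $\gamma$ from such truncated functions. Rescaling $\tau$ and using (6.4), we get

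$$
|\gamma(R_0,\infty)|\le4T^2\,\Gamma_{Q(x,h)}=o(m).
$$

By (6.1),

$$
|\gamma(1,R_0)|\le\sum_{1\le k<R_0}\mathbb E(G_0G_k)+R_0(\mathbb EG_0)^2.
$$

The last term is at most $R_0Ah^s\,\mathbb EG_0^2=o(m)$. If $R<R_0$, then $h\le\delta_R$. So for $h\le\rho$ and $R\le k<2R$,

$$
G_0G_k\le\tfrac12(K_0^2+K_k^2)\,w(Y_0)w(Y_k)\,\mathbb 1_{A_k(\delta_R\wedge\rho)}.
$$

By stationarity,

$$
\sum_{1\le k<R_0}\mathbb E(G_0G_k)\le\int K_{x,h}^2\Phi_\rho\,d\mu=m\,(\Phi_\rho(x)+o(1)).
$$

Let $h\to0$ and then $\rho\to0$. By Lemma 1, the supremum (4.1) restricted to truncated functions tends to zero. As in (4.2), the variances of the truncated statistics are then uniformly bounded.

*Step 2: the remainder.* Put $g''=g-g'\in2\mathcal G$. Since $|g''|\le2w\mathbb 1_{\{w>T\}}$, we have $\mathbb Eg''(Z_0)^2\le C_Mh^M$ for every $M$. For functions $g_k''$ of this form, let

$$
\Xi_R=\Big|\operatorname{Cov}\Big(\sum_{R\le k<2R}g_k''(Z_{-k}),\,g_0''(Z_0)\Big)\Big|.
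$$

Then $\Xi_R\le C_MRh^M$.

For a second bound, replace $y$ by $[y]_{R^\varepsilon}$ in these functions. Since all moments are finite, this changes $\Xi_R$ by $O(R^{-1})$. The new functions are bounded by $2R^\varepsilon$ and have Lipschitz constants at most $2R^\varepsilon/h$. By (2.1), the new covariance is at most $Ch^{-2}R^{2\varepsilon-a}$ if $j=2$. If $j=1$ or $3$, it is at most $Ch^{-2}R^{2\varepsilon+1-a}$, and in these cases $a>1$. For small $\varepsilon$ we obtain $\Xi_R\le Ch^{-2}R^{-\beta}$ with some $\beta>0$.

Use the first bound for $R\le h^{-M/2}$ and the second otherwise. For large $M$ this gives, uniformly in $n$ and in the $g_t$,

$$
\operatorname{Var}\sum_{t=1}^ng_t''(Z_t)\le Cn\,(h^{M/2}+h^{M\beta/2-2})\le Cnh^{d+2}=o(nm).
$$

The same bound holds for the independent sample.

Finally, for centered variables $U$ and $V$,

$$
\big|\mathbb Ee^{i\lambda(U+V)}-\mathbb Ee^{i\lambda U}\big|\le\lambda^2\big(\tfrac12\|V\|_2^2+\|U\|_2\|V\|_2\big).
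$$

This follows by writing the difference as $\mathbb E[e^{i\lambda U}(e^{i\lambda V}-1-i\lambda V)+i\lambda V(e^{i\lambda U}-1)]$. Apply it to the centered truncated part and remainder of $S$, and then of $\tilde S$. A common centering does not alter (4.1), so $\Delta(x,h)\to0$. □

REMARK 2. The classes $\psi_1$ and $\psi_2$ of [1] give $(\mathrm W_3)$ with an extra factor $u$. Suppose that their coefficients decay faster than every power. Then Theorem 1 holds with the supremum in (4.1) restricted to $n\le h^{-B}$, for any fixed $B$. Indeed, Lemmas 5 and 6 and Step 2 then use (2.1) at lag $R$ only with $u$ bounded by a fixed power of $R$.

### 6.5. Regression and the local bootstrap

PROOF OF THEOREM 2. Fix $x$ at which whitening holds. We may assume that Lemma 2(i) holds at $x$ for all conditional moments of $Y_0$ and $|Y_0|$ of integer order, and that Lemma 2(ii) holds with $\beta_Q=\mu(5Q)$.

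(i) For $i=1,2$ and $0\le l\le4$, a fixed multiple of $K_{x,h}^iy^l$ lies in $\mathcal G$. By (4.2), $\operatorname{Var}\sum K_t^iY_t^l=O(nm)$. Since $\mathbb EK_0^i\ge m$ and $nm\to\infty$,

$$
\frac{\sum K_t^iY_t^l}{n\,\mathbb EK_0^i}\xrightarrow{P}\mathbb E(Y_0^l\mid X_0=x).\tag{6.5}
$$

This gives the assertion about $\widehat{\mathrm{se}}$.

A fixed multiple of $g=K_{x,h}\cdot(y-r_h(x))$ also lies in $\mathcal G$ for small $h$. We have $\mathbb Eg(Z_0)=0$, $\mathbb Eg(Z_0)^2\sim m\sigma^2(x)$ and $\mathbb E|g(Z_0)|^3=O(m)$. Lyapunov's theorem applies to the independent sample, and whitening gives

$$
(nm)^{-1/2}\sum K_t(Y_t-r_h(x))\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2(x)).
$$

Together with (6.5), this proves (i).

(ii) Since $m(x,b)\ge m(x,h)$, (6.5) holds with bandwidth $b$ as well. If $X_t\in B(x,h)$, then

$$
\big|K((X_i-X_t)/b)-K_{x,b}(X_i)\big|\le Cb^\eta\,\mathbb 1_{B(x,2b)}(X_i).
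$$

By Lemma 2, for $l\le4$,

$$
\mathbb E\sum_{i=1}^nb^\eta|Y_i|^l\mathbb 1_{B(x,2b)}(X_i)=O\big(nb^\eta\mu(B(x,2b))\big)=o\big(n\,m(x,b)\big).
$$

So $\mathbb E^*(Y_t^*)^l\to\mathbb E(Y_0^l\mid X_0=x)$ in probability, uniformly over the $t$ with $K_t>0$.

By (6.5), the conditional variance of $\sum K_t(Y_t^*-\mathbb E^*Y_t^*)$ is $nm(\sigma^2(x)+o_P(1))$. The fourth moments of its terms add up to $O_P(nm)$. Lyapunov's theorem, applied conditionally, gives the same normal limit as in (i). Pólya's theorem makes both convergences uniform. □

### 6.6. Optimality

PROOF OF THEOREM 3. For $\omega\in\{-1,1\}^{\mathbb N}$, let $\Theta(\omega)\in\mathbb R^d$ have $i$th coordinate $\sum_{l\ge0}2^{-ld/s}\omega_{ld+i}$. Let $\mu$ be the image of fair coin tossing under $\Theta$. It is a product of Cantor measures, or of uniform laws if $s=d$, and $\mu(B(x,h))\asymp h^s$ on its support. Changing digits after the $l$th moves $\Theta(\omega)$ by at most $C2^{-l/s}$. Put $X_t=\Theta(\omega^t)$ with independent fair sequences $\omega^t$.

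*Construction for* (i). For $l\ge1$ let $R_l=l^62^l$ and $\pi_l=1/(l(l+1))$. For each word $I\in\{-1,1\}^l$, define a slowly changing sign

$$
\zeta_{I,t}=\operatorname{sign}\sum_{i=0}^{R_l-1}N_{I,t-i},
$$

where the $N_{I,t}$ are independent standard normal variables. Let the $L_t$ be i.i.d. with law $(\pi_l)$. The families $\omega$, $N$ and $L$ are independent. Let $I_t$ be the word formed by the first $L_t$ digits of $\omega^t$, and put

$$Y_t=\zeta_{I_t,t}\,\omega^t_{L_t+1}.$$

Then $r=0$, and the $Z_t$ are independent given all the signs $\zeta$.

*Dependence.* Let $F$ be a function of observations at times at most $0$, and $G$ a function of $v$ observations at times at least $k$. Put $\bar F=\mathbb E(F\mid\zeta)$ and $\bar G=\mathbb E(G\mid\zeta)$. Then $\operatorname{Cov}(F,G)=\operatorname{Cov}(\bar F,\bar G)$.

Suppose that one sign $\zeta_{I,t}$ is reversed, where $|I|=l$. Compensate by reversing digit $l+1$ of $\omega^t$ on the event $\{I_t=I\}$. This preserves the law of $(\omega^t,L_t)$ and the value of $Y_t$. It moves $X_t$ by at most $C2^{-l/s}$, with probability at most $2^{-l}$. Consequently $\bar G$ changes by at most

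$$
C\operatorname{Lip}(G)\,2^{-l(1+1/s)},\tag{6.6}
$$

and only if $t$ is one of its $v$ times. The corresponding bound holds for $\bar F$.

Let $\mathcal A$ be generated by the $N_{I,t}$ with $t\ge1$ and $R_{|I|}\le k$. It is independent of $\bar F$, and it determines all signs with $R_{|I|}\le k$ that enter $\bar G$. Apply the Efron–Stein inequality to the remaining independent paths $\zeta_{I,\cdot}$. By (6.6),

$$
|\operatorname{Cov}(F,G)|\le\|F\|_\infty\|\bar G-\mathbb E(\bar G\mid\mathcal A)\|_2\le C\|F\|_\infty\,v\operatorname{Lip}(G)\Big(\sum_{R_l>k}2^{-l(1+2/s)}\Big)^{1/2}.
$$

This is $\psi_1'$-weak dependence with every exponent below $1/2+1/s$.

For functions of independent variables, the martingale decomposition bounds the covariance by $\sum_i\operatorname{osc}_i(\bar F)\operatorname{osc}_i(\bar G)$, where $\operatorname{osc}_i$ is the largest change caused by the $i$th variable. Take as variables the consecutive blocks of length $R_l$ in each path $N_{I,\cdot}$.

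A block affects the signs at no more than $2R_l$ consecutive times, and each sign depends on at most two blocks. Only levels with $2R_l>k$ have blocks that affect both $\bar F$ and $\bar G$. By (6.6),

$$
|\operatorname{Cov}(F,G)|\le Cv\operatorname{Lip}(F)\operatorname{Lip}(G)\sum_{2R_l>k}2^lR_l\,2^{-2l(1+1/s)}.
$$

The summand is $l^62^{-2l/s}$. This gives $\psi_2'$-weak dependence with every exponent below $2/s$.

*Failure of the interval.* Fix $x=\Theta(\omega^\circ)$ and let $U=\sum K_tY_t$. By conditional independence, $U-\mathbb E(U\mid\zeta)=O_P(\sqrt{nh^s})$. Moreover,

$$
\mathbb E(U\mid\zeta)=\sum_I\pi_{|I|}c_I\sum_{t=1}^n\zeta_{I,t},\qquad 
c_I=\mathbb E\big[K_{x,h}(\Theta(\omega))\,\omega_{|I|+1};\ \omega\text{ begins with }I\big].\tag{6.7}
$$

Let $M_l$ be the mean of $K_{x,h}\circ\Theta$ over the sequences that share their first $l$ digits with $\omega^\circ$. Then

$$1-C2^{-l/s}/h\le M_l\le C2^lh^s.$$

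So $M_l$ passes from below $1/4$ to above $3/4$ within a bounded number of levels, all with $2^{-l}\asymp h^s$. At one of them $|M_{l+1}-M_l|\ge c$. For the corresponding initial word $I$ of $\omega^\circ$, we get $|c_I|=2^{-l}|M_{l+1}-M_l|\ge ch^s$.

The correlation of $\zeta_{I,0}$ and $\zeta_{I,k}$ is $(2/\pi)\arcsin\{(1-|k|/R_l)_+\}$, and $n/R_l\to\infty$. So $\sum_t\zeta_{I,t}$ has variance at least $cnR_l$. It is asymptotically normal by [4], since its sums over blocks of length $R_l$ are $1$-dependent and bounded by $R_l$.

The term of index $I$ in (6.7) therefore has standard deviation at least

$$cl^{-2}h^s\sqrt{nR_l}\ge cl\sqrt{nh^s},$$

where $l\to\infty$. It is independent of the other terms, so $|U|/\sqrt{nh^s}\to\infty$ in probability. Since $\sum K_t^2(Y_t-\hat r(x))^2\le4\sum K_t^2=O_P(nh^s)$, part (i) follows.

*Construction for* (ii). Independently of $(X_t)$, take independent fair signs $\zeta_u$ and independent lifetimes $L_u\ge0$ with $\mathbb P(L_u\ge i)=(i+1)^{-2}$. Put

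$$u(t)=\min\{u\le t:u+L_u\ge t\},\qquad Y_t=\zeta_{u(t)}.$$

The minimum is finite by the Borel–Cantelli lemma. Outside an event of probability at most $\sum_{i\ge k}(i+1)^{-2}\le1/k$, the $Z_t$ with $t\ge k$ coincide with functions of the variables of positive index. A Lipschitz function $G$ of $v$ bounded arguments has oscillation at most $Cv\operatorname{Lip}G$. So $\psi_1'$-weak dependence holds with $\theta_k=O(1/k)$.

On the other hand,

$$
\operatorname{Cov}(Y_0,Y_k)=\mathbb P(u(0)=u(k))\ge\sum_{i\ge k}\frac1{(i+1)^2}\prod_{l\ge2}\Big(1-\frac1{l^2}\Big)\ge\frac1{2(k+1)}.
$$

Thus $n^{-1}\operatorname{Var}\sum K_tY_t\to\infty$ for fixed $h$, and (4.2) gives $\Delta(x,h)=\infty$. □

### 6.7. Strong mixing

PROOF OF PROPOSITION 2. Necessity follows as in Theorem 1. For a ball $B=B(x,h)$, let $\gamma_k(B)$ be the supremum of $|\gamma(k,k+1)|$ over $\tau$ and over the enlarged class $\mathcal G$. By Lemma 1, $\Delta(x,h)\le\sum_k\gamma_k(B)/\mu(B)$.

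For disjoint balls $B_i$, use random signs as in Lemma 5. The two signed sums are bounded by $w(Y_{-k})$ and $w(Y_0)$. Rio's inequality ([18], Theorem 1.1) bounds the covariance of two such variables by $C\int_0^{\alpha_k}q_w^2$. The same bound therefore holds for $\sum_i\gamma_k(B_i)$.

By the Besicovitch covering theorem [13], the set of $x$ with

$$\sup_{h\le1}\ \frac1{\mu(B(x,h))}\sum_{k>l}\gamma_k(B(x,h))>\varepsilon$$

has outer measure at most $C\varepsilon^{-1}\sum_{k>l}\int_0^{\alpha_k}q_w^2$. Hence this supremum decreases to zero almost everywhere as $l\to\infty$.

For fixed $k$ and $h\le\rho$, (6.1) gives

$$
\gamma_k(B)\le\mathbb E\big[w(Y_0)w(Y_k);\,X_0\in B,\ |X_k-X_0|\le2\rho\big]+\big(\mathbb E[w(Y_0);X_0\in B]\big)^2 .
$$

Divide by $\mu(B)$, let $h\to0$ using Lemma 2(i), and then let $\rho\to0$. The limit is zero at almost every $x$ that is not an atom and has $\chi(x)=0$. □
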